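# Mean winding number and exponential stability of well-posed systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a necessary and sufficient Nyquist test for feedback loops of exponentially stabilizable and detectable well-posed systems. It holds whenever there are finitely many control inputs, and otherwise under a trace class condition. The loop is exponentially stable exactly when its transfer function is bounded on the imaginary axis and the running winding number of the return difference agrees, in logarithmic mean, with the running count of unstable open-loop poles. Neither properness nor a limit at infinity is needed, and the open loop may have infinitely many poles on the axis and to the right of it. For admissible feedback the same mean counts the unstable closed-loop poles. We also construct a stable and an unstable loop, both open-loop stable, which have the same oriented Nyquist curve.

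## Introduction

Let a well-posed system $G$ be connected to a well-posed controller $K$, with return difference $f=\det(I+KG)$ and closed-loop transfer function $T$. Apkarian and Noll [1, Theorem 1] base structured $H_\infty$-synthesis on a sufficient test for exponential stability: the Nyquist curve should wind around the origin as many times as there are unstable open-loop poles. They assume that $G,K$ are matrix-valued, proper, and exponentially stabilizable and detectable, that $T$ has no poles on $j\mathbb R$, and that $f$ has a nonzero limit at infinity in the closed right half-plane.

Properness and the limit condition fail for many neutral and hyperbolic systems, see [1, Remark 18]. This raises three questions.

(a) What replaces the winding number when the Nyquist curve does not close, or when there are infinitely many unstable poles?

(b) What can be certified from a bounded frequency band?

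(c) Does the oriented Nyquist curve still determine stability?

Our main result answers (a). Let $w(\omega)$ be the number of counterclockwise turns of $f$ between $-j\omega$ and $j\omega$, and let $\nu_p(\omega)$ be the number of unstable open-loop poles of modulus less than $\omega$. Suppose $G,K$ are exponentially stabilizable and detectable, and the control space is finite-dimensional. Theorem 1 shows that the loop is well-posed and exponentially stable if and only if

$$
\sup_{\omega\in\mathbb R}\|T(j\omega)\|<\infty
\quad\text{and}\quad
\lim_{R\to\infty}\frac1{\log R}\int_1^R\big(\nu_p(\omega)-w(\omega)\big)\frac{d\omega}{\omega}=0. \tag{1}
$$

Whenever the loop is well-posed, the limit in (1) exists and equals the number of unstable closed-loop poles, finite or not. Infinite-dimensional control spaces are allowed under a trace class condition.

Condition (1) involves arbitrarily high frequencies. For (b) we reduce it to a finite count when there are finitely many unstable open-loop poles and the tail of the curve avoids a sector. For stable open loops we obtain, without tail information, an explicit half-disk free of unstable closed-loop poles. The answer to (c) is negative, even for stable regular scalar plants under unit feedback (Theorem 3). An exact test for this class therefore has to use the frequency parametrization, as (1) does.

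The closest earlier results are the following. In [2, Theorem 1] the limit condition of [1] is relaxed to $\operatorname{Re}f(j\omega)\ge c>0$ at high frequencies. That test is sufficient only, and requires $G,K$ to be bounded at those frequencies and to have finitely many poles in the closed right half-plane. It also has a version for strong stability, which we do not treat. Callier and Desoer [3] allow an almost periodic part in $f$; see also Logemann [4]. Sasane [5] gives an exact input-output criterion when $f$ and the denominators of $G,K$ are invertible in a Banach algebra carrying a suitable index. His instances include almost periodic functions, where infinitely many unstable poles can occur, measure algebras, and the Hardy algebra with a Toeplitz index. We require no such invertibility of the open-loop denominators, and we compute the index from the phase on the axis. Fardad and Bamieh [6] use perturbation determinants for operator-valued loops, and we follow them in this.

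The identity behind (1) is the classical Jensen formula for a sector [7, Ch. III], whose zero-free case is related to Bode's phase-area theorem [8]. The point here is that well-posedness and exponential stabilizability and detectability keep its boundary term bounded, whatever happens along the axis. Averaged arguments also occur in Toeplitz index theory [9]. The construction for (c) uses quasiconformal surgery, a technique from holomorphic dynamics [10].

Section 1 prepares the characteristic function of the loop, and section 2 proves the main theorem. Questions (b) and (c) are treated in sections 3 and 4.

## Notation

We write $\mathbb C^+_\sigma=\{\operatorname{Re}s>\sigma\}$ and $\mathbf H^\infty_\sigma$ for the bounded holomorphic functions on $\mathbb C^+_\sigma$, omitting $\sigma$ when it is $0$. A pole is *unstable* if it lies in $\mathbb C^+$. The trace class is $\mathfrak S_1$, with norm $\|\cdot\|_1$. For a scalar meromorphic $f$, the order $\operatorname{ord}_sf$ is positive at zeros and negative at poles.

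A meromorphic operator function $X$ is *finitely meromorphic* if its principal parts have finite rank coefficients. Its pole multiplicity $\delta_s(X)$ is the dimension of the space of principal parts at $s$ of the functions $Xu$, with $u$ holomorphic near $s$. For matrices this is the local McMillan degree. It does not change when $X$ is multiplied by holomorphic invertible factors.

## 1. Well-posed loops and their characteristic function

Let $G$ and $K$ be well-posed linear systems on Hilbert spaces [11], with transfer functions taking values in $L(U,Y)$ and $L(Y,U)$. Real spaces are complexified. With $S=(I+KG)^{-1}$, put

$$
F=\begin{bmatrix}I&G\\-K&I\end{bmatrix},\qquad
T=F^{-1}=\begin{bmatrix}I-GSK&-GS\\SK&S\end{bmatrix}. \tag{2}
$$

The controller is *admissible* if $T$ exists and is bounded on some right half-plane, that is, if the closed loop is well-posed. Our first hypothesis is condition (iv) of [1].

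**(H1)** The realizations of $G$ and $K$ are exponentially stabilizable and detectable.

State-space theory enters the proof only through the following known facts.

**Lemma 1.** (See [11, Ch. 8], [12], [13].) *Suppose* (H1) *holds.*

(a) *For some $\alpha>0$ there are $M,N,\widetilde M,\widetilde N\in\mathbf H^\infty_{-\alpha}$ with $G=NM^{-1}$ and $K=\widetilde M^{-1}\widetilde N$. Here $M,\widetilde M$ take values in $L(U)$, and their inverses exist and are bounded on some right half-plane.*

(b) *$K$ is admissible and the closed loop is exponentially stable if and only if $T\in\mathbf H^\infty$.*

In (a), $M,N$ are the transfer functions from the external input to the input and output of $G$ under a stabilizing state feedback. The factors of $K$ come dually from a stabilizing output injection. We do not use coprimeness. Our second hypothesis is:

**(H2)** The factors can be chosen so that $M-I$, $\widetilde M-I$ and $\widetilde NN$ belong to $\mathbf H^\infty_{-\alpha}(\mathfrak S_1)$.

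This is automatic if $\dim U<\infty$, and hence in the setting of [1]. If $G,K$ are exponentially stable, it holds with $M=\widetilde M=I$ as soon as $KG\in\mathbf H^\infty_{-\alpha}(\mathfrak S_1)$ for some $\alpha>0$.

By the analytic Fredholm theorem, $G$ and $K$ extend finitely meromorphically to $\mathbb C^+_{-\alpha}$. As usual in the factorization approach [4, 5], we set

$$
E=\widetilde MM+\widetilde NN=\widetilde M(I+KG)M,\qquad g=\det E,\qquad d=\det\widetilde M\,\det M.
$$

Then $f=\det(I+KG)=g/d$. If $f\equiv0$, then $T$ does not exist and $K$ is not admissible, so we assume $f\not\equiv0$ throughout. Let $\mathscr U$ be the class of scalar functions in $\mathbf H^\infty_{-\alpha}$ which are bounded away from zero on some right half-plane.

**Lemma 2.** *Suppose* (H1) *and* (H2) *hold.*

(a) *We have $d\in\mathscr U$ and $g\in\mathbf H^\infty_{-\alpha}$. If $K$ is admissible, then $g\in\mathscr U$.*

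(b) *$T$ is finitely meromorphic on $\mathbb C^+_{-\alpha}$, and $gT\in\mathbf H^\infty_{-\alpha}$.*

(c) *For $s\in\mathbb C^+_{-\alpha}$ we have $\operatorname{ord}_sf=\delta_s(T)-\delta_s(G)-\delta_s(K)$.*

*Proof.* 1) We use the determinant estimates [14, Chs. IV, V]

$$
|\det(I+X)|\le e^{\|X\|_1},\qquad \|\det(I+X)\,(I+X)^{-1}\|\le e^{\|X\|_1}. \tag{3}
$$

If $X\in\mathbf H^\infty_{-\alpha}(\mathfrak S_1)$, then $\det(I+X)\in\mathbf H^\infty_{-\alpha}$. If also $(I+X)^{-1}=I-X(I+X)^{-1}$ is bounded on a right half-plane, its determinant is bounded there, so $\det(I+X)\in\mathscr U$. Apply this to $M,\widetilde M,E$, noting that $E^{-1}=M^{-1}S\widetilde M^{-1}$. This gives (a).

2) Substituting $S=ME^{-1}\widetilde M$ in (2) yields

$$
T=\begin{bmatrix}I&0\\0&0\end{bmatrix}+\begin{bmatrix}-N\\M\end{bmatrix}E^{-1}\begin{bmatrix}\widetilde N&\widetilde M\end{bmatrix}.
$$

Now (b) follows from the analytic Fredholm theorem and the second estimate in (3).

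3) Since $F,T$ are finitely meromorphic and mutually inverse, their constant Laurent coefficients at $s$ are mutually inverse modulo finite rank, hence Fredholm. The Gohberg–Sigal factorization [15], which for matrices is the local Smith–McMillan form, therefore applies. Up to holomorphic invertible factors, $F(z)$ equals $\operatorname{diag}((z-s)^{k_1},\dots,(z-s)^{k_q},I)$ near $s$, and $\sum k_i=\operatorname{tr}\operatorname{Res}_sF'T$. Thus

$$
\delta_s(T)-\delta_s(F)=\operatorname{tr}\operatorname{Res}_sF'T.
$$

The diagonal blocks of $F'T$ are $G'SK$ and $K'GS$. The trace of the residue is cyclic for finitely meromorphic factors, so the right side equals $\operatorname{tr}\operatorname{Res}_s(KG)'S=\operatorname{Res}_sf'/f=\operatorname{ord}_sf$. Finally, $\delta_s(F)=\delta_s(G)+\delta_s(K)$ by (2). $\square$

## 2. Mean winding number, Nyquist stability

Let $h\not\equiv0$ be meromorphic near $\overline{\mathbb C^+}$. Its *running winding number* is

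$$
w_h(\omega)=\frac1{2\pi}\int_{-\omega}^{\omega}\operatorname{Re}\frac{h'(jt)}{h(jt)}\,dt+\frac12\sum_{|t|<\omega}\operatorname{ord}_{jt}h .
$$

The integrand extends smoothly across zeros and poles on the axis. When $\pm j\omega$ are neither zeros nor poles, $2\pi w_h(\omega)$ is the change of $\arg h$ from $-j\omega$ to $j\omega$, with small indentations into $\mathbb C^+$.

Write $w=w_f$, and count the unstable open-loop and closed-loop poles by

$$
\nu_p(\omega)=\sum_{s\in\mathbb C^+,\,|s|<\omega}\big(\delta_s(G)+\delta_s(K)\big),\qquad
\nu_z(\omega)=\sum_{s\in\mathbb C^+,\,|s|<\omega}\delta_s(T).
$$

Their limits as $\omega\to\infty$, possibly infinite, are $n_p$ and $n_z$. Put

$$
\Delta(R)=\int_1^R\big(\nu_p(\omega)-w(\omega)\big)\frac{d\omega}\omega .
$$

**Theorem 1.** *Suppose* (H1) *and* (H2) *hold, the latter being automatic if $\dim U<\infty$. The following are equivalent.*

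(a) *$K$ is admissible and the closed loop is exponentially stable.*

(b) *$T$ is bounded on $j\mathbb R$, and $\Delta$ is bounded on $[1,\infty)$.*

(c) *$T$ is bounded on $j\mathbb R$, and $\liminf_{R\to\infty}\Delta(R)/\log R<1$.*

*Moreover, if $K$ is admissible, stabilizing or not, then*

$$
\Delta(R)=\int_1^R\nu_z(\omega)\frac{d\omega}{\omega}+O(1),\qquad n_z=\lim_{R\to\infty}\frac{\Delta(R)}{\log R}. \tag{4}
$$

*If in addition $f$ has a limit along the positive real axis, as it does for regular matrix-valued $G,K$, then also*

$$
n_z=\lim_{R\to\infty}\frac1R\int_0^R\big(\nu_p(\omega)-w(\omega)\big)\,d\omega. \tag{5}
$$

Since (b) implies (1) and (1) implies (c), condition (1) is equivalent to (a) as well. The proof needs two lemmas on the quantities

$$
A_h(r)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\log|h(re^{j\theta})|\,d\theta,\qquad
m_h(r)=\sum_{s\in\mathbb C^+,\,|s|<r}\operatorname{ord}_sh .
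$$

The first is Jensen's formula for a half-disk.

**Lemma 3.** *If $h\not\equiv0$ is meromorphic near $\overline{\mathbb C^+}$ and $0<a<b$, then*

$$
\int_a^b\big(w_h(r)+m_h(r)\big)\frac{dr}r=A_h(b)-A_h(a).
$$

*Proof.* For all but finitely many $r\in[a,b]$, the closed half-circle of radius $r$ contains no zero or pole. Since $\partial_\theta\arg h=r\,\partial_r\log|h|$, the change of argument along it is $2\pi rA_h'(r)$. The argument principle for the indented half-disk, whose diameter is traversed downwards, gives $m_h(r)=rA_h'(r)-w_h(r)$. The singularities of $\log|h|$ are logarithmic, so $A_h$ is continuous at the exceptional radii too. Divide by $r$ and integrate. $\square$

The second lemma controls the ends of the half-circle, which may pass through zeros.

**Lemma 4.** *Let $h\in\mathscr U$, with $|h|\ge c>0$ for $\operatorname{Re}s\ge\sigma\ge1$. Let $I_r=\{|\theta|\le\pi/2:\ r\cos\theta\le\sigma\}$. Then*

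$$
\int_{I_r}\big|\log|h(re^{j\theta})|\big|\,d\theta=O(1/r)\qquad(r\to\infty). \tag{6}
$$

*In particular, $A_h$ is bounded on $[1,\infty)$.*

*Proof.* 1) We may assume $|h|\le1$. Let $Q=\{0\le\operatorname{Re}s\le\sigma,\ |\operatorname{Im}s|\le\sigma\}$. The map $\zeta(s)=(s-\sigma)/(s+\sigma+2\alpha)$ sends $\mathbb C^+_{-\alpha}$ onto the unit disk, and $Q$ into a disk $|\zeta|\le\rho<1$. Fix $\rho'\in(\rho,1)$.

For $\tau\in\mathbb R$, regard $h(s+j\tau)$ as a function of $\zeta$. Its modulus is at most $1$, and at least $c$ at $\zeta=0$. By Jensen's inequality, the number $k$ of its zeros in $|\zeta|\le\rho'$ satisfies $(\rho')^k\ge c$. Divide by the corresponding Blaschke factors. The quotient obeys the same two bounds and has no zeros in $|\zeta|\le\rho'$. By Harnack's inequality its modulus is at least $c^{(\rho'+\rho)/(\rho'-\rho)}$ on $|\zeta|\le\rho$.

In the variable $s$ the Blaschke factors have modulus $|s-z_i|/|s+\bar z_i+2\alpha|$, with $z_i$ in a fixed compact set. So there is $C$, independent of $\tau$, such that $k\le C$ and

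$$
0\le-\log|h(s+j\tau)|\le C+\sum_{i=1}^k\log^+\frac1{|s-z_i|}\qquad(s\in Q). \tag{7}
$$

2) For $r\ge2\sigma$, the two arcs corresponding to $I_r$ lie in $Q+jr$ and $Q-jr$. Each is a graph over $0\le\operatorname{Re}s\le\sigma$ with slope at most $1$ in modulus. On such a graph, for every $z$,

$$
\int\log^+\frac1{|s-z|}\,|ds|\le\sqrt2\int_{\mathbb R}\log^+\frac1{|x-\operatorname{Re}z|}\,dx=2\sqrt2 .
$$

Using (7) with $\tau=\pm r$ and $d\theta=|ds|/r$, we get (6). On the rest of the half-circle $c\le|h|\le1$. As $A_h$ is continuous, it is bounded on $[1,\infty)$. $\square$

*Proof of Theorem 1.* 1) Put $Z(R)=\int_1^R\nu_z(\omega)\,d\omega/\omega$. Since $\nu_z$ increases to $n_z$, we have $Z(R)/\log R\to n_z$. Lemma 2(c) gives $m_f=\nu_z-\nu_p$. Hence, by Lemma 3 and $f=g/d$,

$$
\Delta(R)-Z(R)=A_f(1)-A_f(R)=A_f(1)+A_d(R)-A_g(R). \tag{8}
$$

By Lemmas 2(a) and 4, $A_d$ is bounded on $[1,\infty)$. If $K$ is admissible, so is $A_g$. This proves (4).

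2) Assume (a). Then $T\in\mathbf H^\infty$ by Lemma 1(b), so $\nu_z=0$, and $\Delta$ is bounded by (4). Being meromorphic across $j\mathbb R$ and bounded on $\mathbb C^+$, $T$ is bounded on $j\mathbb R$. Thus (a) implies (b). Clearly (b) implies (c).

3) Assume (c). We do not yet know that $K$ is admissible. Consider the canonical factorization of $g\in\mathbf H^\infty$. Since $g$ is holomorphic across $j\mathbb R$, its singular inner factor can have mass only at infinity [16, Sect. II.6]. Therefore

$$
g(s)=B(s)\,e^{-\tau s}\,g_o(s),
$$

with $B$ a Blaschke product, $\tau\ge0$, and $g_o\in\mathbf H^\infty$ outer. It follows that $A_g(R)\le\frac12\log\|g\|_\infty-\tau R/\pi$. By (8), for some constant $C$,

$$
\Delta(R)\ge Z(R)+\frac{\tau R}{\pi}-C .
$$

Condition (c) forces $\tau=0$ and $n_z<1$. So $n_z=0$, and $T$ is holomorphic on $\mathbb C^+$.

4) For unit vectors $x,y$, let $t(s)=\langle T(s)x,y\rangle$. By Lemma 2(b), $gt\in\mathbf H^\infty$. As $t$ is holomorphic on $\mathbb C^+$, $gt$ vanishes at the zeros of $B$ to at least the same order. Hence $g_ot=gt/B\in\mathbf H^\infty$.

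So $t$ is a bounded holomorphic function divided by a bounded outer function. By Smirnov's maximum principle [16, Sect. II.5], such a quotient is bounded by the supremum of its boundary values. This gives $|t|\le\sup_\omega\|T(j\omega)\|$ on $\mathbb C^+$ for all unit $x,y$. Thus $T\in\mathbf H^\infty$, and (a) follows from Lemma 1(b).

5) Finally, let $K$ be admissible and $f(x)\to f_\infty$ as $x\to+\infty$. As $g,d\in\mathscr U$, both $f$ and $1/f$ are bounded on a half-plane $\operatorname{Re}s\ge\sigma$. So $f_\infty\ne0$, and by Lindelöf's theorem $f(re^{j\theta})\to f_\infty$ for each $|\theta|<\pi/2$. Use dominated convergence outside $I_r$, and (6) for $g$ and $d$ on $I_r$. This gives $A_f(r)\to\frac12\log|f_\infty|$.

By (8), $P=\Delta-Z$ has a finite limit. Integration by parts yields

$$
\frac1R\int_1^R(\nu_p-w-\nu_z)\,d\omega=P(R)-\frac1R\int_1^RP(\omega)\,d\omega\longrightarrow0 .
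$$

The arithmetic mean of $\nu_z$ tends to $n_z$, which proves (5). $\square$

**Remark 1.** Theorem 1 contains [1, Theorem 1]. Under the hypotheses there, $n_p$ is finite, and $T$ is bounded on $j\mathbb R$: it has no poles there, and Cramer's rule bounds it at high frequencies. The auxiliary factor $h$ of [1] has no zeros in $\mathbb C^+$ and tends to $1$, so $w_h(\omega)\to0$. The winding condition of [1] thus says $w(\omega)\to n_p$, and (c) holds.

**Remark 2.** Hypothesis (H1) is itself necessary for (a). The components of an exponentially stable loop are optimizable and estimatable [12], and these properties are equivalent to (H1) by [17]. For $\dim U<\infty$, exponential stability of a loop of arbitrary well-posed systems is therefore equivalent to (H1) together with (1).

**Remark 3.** If $\dim U<\infty$ and a stabilizing controller $K_0$ is known, then $\Delta_{K_0}$ is bounded. We may then replace $\Delta_K$ by $\Delta_K-\Delta_{K_0}$ in (b), (c) and (4). The pole count of $G$ cancels in this difference, so the unstable poles of $G$ need not be located.

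## 3. Band-limited tests with certificate

A mean which is known to be an integer can be identified from rough information on the tail.

**Theorem 2.** *Suppose* (H1) *and* (H2) *hold, $K$ is admissible, and $n_p<\infty$. Then*

$$
\liminf_{\omega\to\infty}w(\omega)\le n_p-n_z\le\limsup_{\omega\to\infty}w(\omega). \tag{9}
$$

*Suppose further that $\pm j\bar\omega$ are neither zeros nor poles of $f$, and that for some $\varepsilon>0$*

$$
f(s)\ne0,\infty\quad\text{and}\quad|\operatorname{Arg}f(s)|\le\pi-\varepsilon \tag{10}
$$

*for all $s\in\mathbb C^+$ in a neighborhood of $\{j\omega:|\omega|\ge\bar\omega\}$. Then $n_z=n_p-k$, where*

$$
k=w(\bar\omega)-\frac{\operatorname{Arg}f(j\bar\omega)-\operatorname{Arg}f(-j\bar\omega)}{2\pi}.
$$

*In that case the loop is exponentially stable if and only if $T$ is bounded on $j\mathbb R$ and $k=n_p$.*

*Proof.* By (4), the logarithmic mean of $w$ tends to $n_p-n_z$, which gives (9). The number $k$ is an integer. Under (10) the principal argument is continuous along both indented tails. So for $\omega\ge\bar\omega$ with $\pm j\omega$ neither zeros nor poles,

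$$
|w(\omega)-k|=\frac{|\operatorname{Arg}f(j\omega)-\operatorname{Arg}f(-j\omega)|}{2\pi}\le1-\frac\varepsilon\pi .
$$

Averaging gives $|n_p-n_z-k|<1$, hence $n_z=n_p-k$. The last assertion follows from Theorem 1. $\square$

**Remark 4.** If $f$ has no zeros or poles on the two tails, it suffices to check (10) on the axis itself, since it then holds nearby with $\varepsilon/2$. If $f$ has none on $[-j\bar\omega,j\bar\omega]$, then $k$ is the winding number of the sampled polygon of [1, Lemma 2], closed through the point $1$.

**Example 1.** Consider the beam-type transfer function

$$
G_b(s)=\sum_{k\ge1}\frac{2s}{s^2+k^4},
$$

realized on $\ell^2$ with eigenvalues $\pm jk^2$ and unit input and output coefficients. This system is well-posed, and exactly controllable and observable by Ingham's inequalities, so it satisfies (H1) by [17]. It has infinitely many poles on $j\mathbb R$, so the tests in [1, 2] do not apply to it directly.

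Let $K$ be proper rational and minimally realized, with $K(\infty)>0$. Since $\operatorname{Re}G_b\ge0$ on $\mathbb C^+$, for large $s\in\mathbb C^+$ we have $|\operatorname{Arg}K|\le\pi/4$ and $\operatorname{Re}(K^{-1}+G_b)\ge c>0$. There $f=K(K^{-1}+G_b)$ satisfies (10) and $T$ is bounded. Theorem 2 therefore decides stability on a finite band.

For $K=1$ the loop is exponentially stable by Lemma 1(b). It remains so for $G(s)=G_b(s-\lambda)$ with small $\lambda>0$. Now $\nu_p(\omega)=2\sqrt\omega+O(1)$, and Theorem 1 gives $\int_1^Rw\,d\omega/\omega=4\sqrt R+O(\log R)$. This growth corresponds neither to a finite winding number nor to the linear phase drift of an almost periodic function.

For stable open loops, the phase on a band gives a certificate without any tail condition.

**Proposition 1.** *Let $G,K$ be exponentially stable and $KG\in\mathbf H^\infty_{-\alpha}(\mathfrak S_1)$. Suppose $f(0)\ne0$ and $|f|\le\gamma$ on $\mathbb C^+$. Then, for every $R>0$, each unstable closed-loop pole $z$ satisfies*

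$$
|z|\ge\varrho(R):=R\,\sqrt{\frac{|f(0)|}{\gamma}}\,\exp\int_0^Rw(\omega)\frac{d\omega}\omega .
$$

*If the loop is exponentially stable, then $\varrho(R)\ge R\sqrt{\gamma_0/\gamma}$, where $\gamma_0=\inf_\omega|f(j\omega)|>0$.*

*Proof.* Here $m_f=\nu_z$, and $w(\omega)=O(\omega)$ near $0$. Letting $a\to0$ in Lemma 3 gives

$$
\int_0^R\nu_z(\omega)\frac{d\omega}\omega=\log\frac R{\varrho(R)}+A_f(R)-\frac12\log\gamma .
$$

An unstable pole $z$ makes the left side at least $\log(R/|z|)$, while $A_f(R)\le\frac12\log\gamma$. This is the first claim. For a stable loop the left side vanishes, and $1/f=\det(I-KGS)\in\mathbf H^\infty$ by (3). Hence $|f|\ge\gamma_0>0$ on $\mathbb C^+$, so $A_f(R)\ge\frac12\log\gamma_0$. $\square$

## 4. Why the frequency scale matters

The classical winding number does not change when the curve is reparametrized. We show that no exact test for well-posed systems has this property. We use the fact that every function in $\mathbf H^\infty_{-\alpha}$, $\alpha>0$, has an exponentially stable well-posed realization [18].

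**Theorem 3.** *For each integer $n\ge1$ there are exponentially stable, regular, scalar systems $G_0,G_n$, real on the real axis, with the following properties under the feedback $K=1$.*

(a) *In both loops $K$ is admissible and $T$ is bounded on $j\mathbb R$.*

(b) *$G_n(j\omega)=G_0(j\psi(\omega))$ for an odd increasing homeomorphism $\psi$ of $\mathbb R$ with $\psi(\omega)/\omega\to1$ as $\omega\to\infty$.*

(c) *The loop with $G_0$ is exponentially stable, while the loop with $G_n$ has $n_z=n$.*

*Proof.* We take $G_0=f_0-1$ with $f_0(s)=\exp(\kappa e^{-s})$ and $\kappa>0$ large. Since $f_0^{\pm1}\in\mathbf H^\infty_{-1}$ and $f_0(+\infty)=1$, the claims about $G_0$ hold. We insert a zero into $f_0$ away from the axis, and then restore holomorphy by a change of variable.

1) Let $b(s)=(4-s)/(4+s)$. On $0\le\operatorname{Re}s\le3$, the principal logarithm $\log b$ and its derivative are bounded. Choose a smooth $\eta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put

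$$
H(s)=\kappa e^{-s}+n\,\eta(\operatorname{Re}s)\log b(s),\qquad0\le\operatorname{Re}s<3 .
$$

The second term and its first derivatives are bounded independently of $\kappa$, while $|\kappa e^{-s}|\ge\kappa e^{-3}$. Fix $\kappa$ so large that $|H|\ge1$, $\partial H\ne0$ and $|\bar\partial H|\le\frac12|\partial H|$.

Extend $H$ to $-3<\operatorname{Re}s\le0$ by $H(s)=\kappa^2/\overline{H(-\bar s)}$. Then $H(s)=\kappa e^{-s}$ for $|\operatorname{Re}s|\le1$, so $H$ is smooth and bounded on $|\operatorname{Re}s|<3$. The coefficient $\mu=\bar\partial H/\partial H$, extended by zero, is supported in $1\le|\operatorname{Re}s|\le2$ and satisfies

$$
|\mu|\le\tfrac12,\qquad\mu(\bar s)=\mu(-\bar s)=\overline{\mu(s)}. \tag{11}
$$

2) Define $\Phi=e^H$ on $|\operatorname{Re}s|<3$ and $\Phi=f_0b^n$ on $\operatorname{Re}s>2$. The definitions agree on the overlap. On $\mathbb C^+_{-3}$, the function $\Phi$ is bounded and satisfies $\bar\partial\Phi=\mu\,\partial\Phi$ and $\Phi(\bar s)=\overline{\Phi(s)}$. Its only zero is $s=4$, of order $n$, and it is bounded away from zero outside each neighborhood of that point. Also $\Phi=f_0$ on $j\mathbb R$, and $\Phi(x)\to(-1)^n$ as $x\to+\infty$.

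3) We use two theorems from [19, Ch. V]. By the measurable Riemann mapping theorem, there is a quasiconformal homeomorphism $\varphi$ of $\mathbb C$ with $\bar\partial\varphi=\mu\,\partial\varphi$, unique up to composition with a complex affine map. By the Teichmüller–Wittich–Belinskii theorem, $\varphi(s)/s$ has a finite nonzero limit at infinity provided

$$
\iint_{|s|>1}\frac{|\mu(s)|}{|s|^2}\,dx\,dy<\infty .
$$

This holds because $\mu$ is supported in a strip. So $\varphi$ is uniquely determined by the normalization $\varphi(0)=0$ and $\varphi(s)/s\to1$.

By (11) and uniqueness, $\varphi$ commutes with the reflections in both axes. It therefore maps each axis increasingly onto itself, and $\mathbb C^+$ onto itself.

4) On $\mathbb C^+_2$ the function $\operatorname{Re}\varphi$ is positive and harmonic, and $\varphi(x)/x\to1$. Its Herglotz representation gives $\operatorname{Re}\varphi(s)\ge\operatorname{Re}s-2$. By symmetry, $\operatorname{Re}\varphi(s)\le-1$ when $\operatorname{Re}s\le-3$. Hence $\varphi^{-1}(\mathbb C^+_{-1})\subset\mathbb C^+_{-3}$.

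5) Put $f_n=\Phi\circ\varphi^{-1}$ on $\mathbb C^+_{-1}$. As $\Phi$ and $\varphi$ solve the same Beltrami equation, $f_n$ is holomorphic. So $G_n=f_n-1$ lies in $\mathbf H^\infty_{-1}$, is real on the real axis, and has a limit at $+\infty$.

The only zero of $f_n$ is $\varphi(4)>0$. It has order $n$ because $\varphi$ is conformal near $4$, so Lemma 2(c) gives (c). Outside each neighborhood of this zero $1/f_n$ is bounded, which gives (a). Finally, (b) holds with $j\psi(\omega)=\varphi^{-1}(j\omega)$. $\square$

We next determine which frequency windows can replace $[1,R]$ in the logarithmic mean.

**Proposition 2.** *Let $1\le a_k<b_k$ and $b_k\to\infty$. The formula*

$$
n_p-n_z=\lim_{k\to\infty}\frac1{\log(b_k/a_k)}\int_{a_k}^{b_k}w(\omega)\frac{d\omega}\omega \tag{12}
$$

*holds for all admissible loops satisfying* (H1), (H2) *and $n_p,n_z<\infty$ if and only if $b_k/a_k\to\infty$. Also,* (5) *can fail if $f$ has no limit along the positive real axis.*

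*Proof.* For such loops $\nu_p-\nu_z$ is eventually equal to $n_p-n_z$. By (4), $\int_a^b(w-n_p+n_z)\,d\omega/\omega$ is then bounded uniformly in $1\le a<b$. This proves (12) when $b_k/a_k\to\infty$.

Otherwise, pass to a subsequence and choose $\beta>0$ with $\beta\log(b_k/a_k)\le1$. Then $a_k\to\infty$. Along a further subsequence, $\beta\log a_k+\theta\to\pi/6$ modulo $2\pi$ for some $\theta\in\mathbb R$. For $c>0$ put

$$
f(s)=\exp\big(c\cos(\beta\log(1+s)+\theta)\big),\qquad G=f-1,\qquad K=1 .
$$

Then $f^{\pm1}\in\mathbf H^\infty_{-1}$, so the loop is exponentially stable and $n_p=n_z=0$. But

$$
w(\omega)=-\frac c\pi\sinh\frac{\beta\pi}2\,\sin(\beta\log\omega+\theta)+o(1).
$$

On $[a_k,b_k]$ the sine is at least $\frac12-o(1)$, so (12) fails. The arithmetic mean of this sine over $[0,R]$ is $(1+\beta^2)^{-1/2}\sin(\beta\log R+\theta-\arctan\beta)$, so the limit in (5) does not exist. $\square$

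## 5. Conclusion

For exponentially stabilizable and detectable well-posed systems with finitely many control inputs, or satisfying (H2), the logarithmic mean of the winding number gives an exact Nyquist test. For admissible feedback it also counts the unstable closed-loop poles. The general test is asymptotic, and becomes a finite count under the hypotheses of Theorem 2. By Theorem 3, its dependence on the frequency parametrization cannot be removed.
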